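\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bS}{\mathbb{S}}

\title{\bf Convex computation of worst-case cost bounds and controllers\\ for data-driven nonlinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
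The paper gives a convergent hierarchy of semidefinite programs for finite-horizon worst-case control of polynomial systems with state and terminal constraints, a problem of Hamilton-Jacobi-Isaacs type. The sets involved are compact and semi-algebraic, the inputs range over a polytope, and the uncertainty set is either constant or a convex set with Lipschitz dependence on the state. Any feasible point whose bound lies below an explicit threshold yields a sampled-data controller that meets the constraints and the bound against every disturbance. If some sampled-data controller meets the constraints with a positive margin, the bounds decrease to the best worst-case cost of such controllers. The rate is algebraic in the degree when this cost is H\"older in the margin. The result covers the robust version of the data-driven problem of Khattabi, Tacchi-B\'enard and Olaru, provided the sampled states are distinct, the sampled inputs span the input space and the Lipschitz bound is strict. On an example, the hierarchy succeeds although every Lipschitz state feedback fails. The contribution is theoretical: the programs involve exponentially small numbers, and we report no numerical experiments.
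\end{abstract}

\section{Introduction}

We study the control of a nonlinear system against the worst of the models that its data allow. Khattabi, Tacchi-B\'enard and Olaru~\cite{KTO} turn samples of an unknown Lipschitz input matrix into a semi-algebraic uncertainty set. They bound the optimal cost from below by letting the uncertainty help the controller. A guarantee on the closed loop requires the opposite convention, which leads to a differential game and a Hamilton-Jacobi-Isaacs (HJI) equation. They describe this version as the more attractive one, and set it aside because it is not convex.

With a single player, optimal control is a linear program (LP)~\cite{Vinter}, and hierarchies of Sum-of-Squares (SoS) programs converge to its value~\cite{LHPT}. This works because the Hamiltonian is concave in the gradient. An Isaacs Hamiltonian is in general neither convex nor concave, and neither its subsolutions nor its supersolutions form a convex set. The theory of these equations is well developed~\cite{KS,ES,BCD}, and they are usually solved on grids~\cite{Souganidis,MBT}. Hamiltonians built from data have also been combined with neural networks~\cite{Strong}. SoS methods treat static min-max problems~\cite{LL}, but robust synthesis usually alternates between a feedback and a certificate, with no guarantee of global optimality~\cite{MT,YAPS}. Density functions make synthesis convex~\cite{Rantzer,PPR,KHJ}, also from data~\cite{DS}. Their guarantees concern averages or almost every initial state, which does not bound the cost along the worst disturbance.

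The closest earlier work uses an exponential change of unknown. It links risk-sensitive control to games with a quadratically penalized disturbance~\cite{James,FM}. It makes the stochastic Bellman equation linear when the noise is matched to a quadratic input cost~\cite{Kappen}, a case in which SoS methods apply~\cite{HB}. On finite state spaces it gives convex programs with exponentially large coefficients for games~\cite{Schewe} and for robust Markov decision processes~\cite{GP}. We borrow this transformation. We also borrow the quadratic shift of~\cite{KS,CLSS}, which turns supersolutions into sampled feedback laws.

In this work, we combine the transformation with a small artificial viscosity. The viscosity produces a term that is quadratic in the gradient, and this term absorbs the nonconvexity of the Isaacs Hamiltonian. No matching condition, convexity in the input or saddle-point condition is needed. Let $V(\delta)$ be the best worst-case cost of a sampled-data controller that keeps a margin $\delta$ from the constraints, and let $\overline V=\inf_{\delta>0}V(\delta)$. Under Assumptions~\ref{ass:poly} and~\ref{ass:lip} below, and if $\overline V$ is finite, we construct semidefinite programs (SDPs) of level $k$ and degree $d$ whose bounds satisfy
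\[
\overline V\ \le\ \gamma_{k,d}\ \le\ V(3/\sqrt k)+C/k\qquad\text{for even }k\ge C\text{ and }d\ge k^C .
\]
The constant $C$ depends on the problem only. The same programs deliver controllers that achieve the certified costs. To our knowledge, this is the first convergent SoS hierarchy for general polynomial differential games. It requires no state grid and no alternation.

Section~\ref{sec:setting} states the problem and checks its assumptions for the uncertainty set of~\cite{KTO}. Section~\ref{sec:lp} introduces the LP, and Section~\ref{sec:sos} bounds the degree of its SoS certificates. Section~\ref{sec:extract} extracts the controller and proves convergence. Section~\ref{sec:app} returns to the data-driven problem.

\vspace{.2cm}
\noindent{\bf Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $\bB$ is the closed unit ball of $\R^n$, and $\bS$ is the unit sphere of $\R^{n+1}$. The operators $\nabla$ and $\Delta$ act on the space variable. Integrals in $du$ refer to the uniform probability measure on the input set. The letter $C$ denotes positive constants that depend only on the problem and may change from line to line.

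\section{Data-driven robust control}\label{sec:setting}

Consider, for $T>0$ and $x(0)=x_0\in\cX\subset\R^n$, the uncertain system and cost
\begin{subequations}\label{eq:game}
\begin{gather}
\dot x(t)=F(x(t),u(t),B(t)),\qquad u(t)\in\cU,\qquad B(t)\in\cG(x(t)),\label{eq:sys}\\
J=\int_0^T\ell(x(t),u(t),B(t))\,dt+h(x(T)),
\end{gather}
\end{subequations}
with constraints $x(t)\in\cX$ and $x(T)\in\cX_T$.

\begin{assumption}\label{ass:poly}
The functions $F,\ell,h$ are polynomials, and $\cU\subset\R^m$ is a compact convex polytope with nonempty interior. The sets
\[
\cX=\{x\mid g_\cX(x)\ge0\},\qquad \cX_T=\{x\in\cX\mid g_T(x)\ge0\},\qquad \Gamma=\{(x,B)\mid x\in\cX,\ B\in\cG(x)\}
\]
are compact, and each is described by a finite system of non-strict polynomial inequalities.
\end{assumption}

\begin{assumption}\label{ass:lip}
The sets $\cG(x)$, $x\in\cX$, are nonempty. Either they do not depend on $x$, or they are convex and $\cG$ is Lipschitz for the Hausdorff distance.
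\end{assumption}

After an affine change of the cost, we may assume that
\begin{equation}\label{eq:normal}
\ell\ge0,\qquad h\ge0,\qquad T\max\ell+\max h\le\tfrac12\qquad\text{on }\Gamma\times\cU .
\end{equation}

In the \emph{data-driven case}~\cite{KTO}, the plant is $\dot x=f(x)+G(x)u$ with $G$ unknown, and $\ell$ does not depend on $B$. One knows a Lipschitz bound $K$ for $G$ and $N$ exact samples $v_i=G(x_i)u_i$ with $x_i\in\cX$ and $u_i\ne0$. Then $F=f(x)+Bu$ and
\begin{equation}\label{eq:data}
\cG(x)=\big\{B\in\R^{n\times m}\ \big|\ \|Bu_i-v_i\|^2\le K^2\|u_i\|^2\|x-x_i\|^2,\ i=1,\dots,N\big\}.
\end{equation}

\begin{lemma}\label{lem:data}
Suppose that the $x_i$ are distinct, the $u_i$ span $\R^m$, and $G$ is $K_0$-Lipschitz with $K_0<K$. Then~\eqref{eq:data} defines a compact set $\Gamma$ and satisfies Assumption~\ref{ass:lip}.
\end{lemma}
\begin{proof}
Rescale each pair $(u_i,v_i)$ so that $\|u_i\|=1$, and write the constraints as $\|Bu_i-v_i\|\le K\|x-x_i\|$. The set $\cG(x)$ is convex and contains $G(x)$. The set $\Gamma$ is closed, and it is bounded because the $u_i$ span $\R^m$.

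Let $B\in\cG(x)$, $x'\in\cX$ and $s=\|x-x'\|$. Let $x_j$ be a sample nearest to $x'$. All other samples are at distance at least $\sigma$ from $x'$, where $2\sigma>0$ is a lower bound on the distances between samples. At $x'$, the matrix $B$ violates each constraint by at most $Ks$. Adding a suitable $vu_j^\top$ with $\|v\|\le Ks$ gives a matrix $B'$ that satisfies constraint $j$ and violates the others by at most $2Ks$. The matrix $G(x')$ satisfies constraint $j$, and satisfies the others with slack $(K-K_0)\sigma$. Hence
\[
(1-\alpha)B'+\alpha G(x')\in\cG(x')\qquad\text{for }\alpha=\frac{2Ks}{2Ks+(K-K_0)\sigma},
\]
and this matrix lies within $Cs$ of $B$.
\end{proof}

We now specify the controllers. The compact set of forbidden pairs $(t,x)$ is
\[
\cZ\triangleq\Big([0,T]\times\{x\in\cX\mid \min_i g_{\cX,i}(x)=0\}\Big)\cup\Big(\{T\}\times\{x\in\cX\mid\min_i g_{T,i}(x)\le0\}\Big).
\]
A trajectory that avoids $\cZ$ stays in the interior of $\cX$ and ends in $\cX_T$.

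\begin{definition}\label{def:controller}
A \emph{controller} consists of finitely many sampling times $0=t_0<t_1<\dots<T$ and a rule that chooses, at each $t_j$, an input in $\cU$ as a function of $x|_{[0,t_j]}$. This input is held until the next sampling time or until $T$. A \emph{play} is a closed-loop solution of~\eqref{eq:sys} in $\cX$, on an interval $[0,s]\subset[0,T]$, with $B(\cdot)$ measurable. It is \emph{complete} if $s=T$. The controller has \emph{margin} $\delta>0$ if every play satisfies $\|x(t)-x'\|\ge\delta$ whenever $(t,x')\in\cZ$. Its \emph{worst-case cost} is the supremum of $J$ over complete plays.
\end{definition}

Let $V(\delta)$ be the infimum of the worst-case costs of controllers with margin $\delta$, with $\inf\emptyset=+\infty$. We want to compute the \emph{robust value}
\begin{equation}\label{eq:value}
\overline V\triangleq\inf_{\delta>0}V(\delta)=\lim_{\delta\downarrow0}V(\delta)\ \in\ [0,\tfrac12]\cup\{+\infty\}.
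\end{equation}
The associated HJI equation is $\partial_t\phi+H(x,\nabla\phi)=0$, where
\[
Q(x,u,p)\triangleq\max_{B\in\cG(x)}\big(\ell(x,u,B)+p^\top F(x,u,B)\big),\qquad H(x,p)\triangleq\min_{u\in\cU}Q(x,u,p).
\]
When no trajectory can approach $\cZ$, the number $\overline V$ is the classical upper value of the game~\cite{KS,BCD}. Our proofs work directly with~\eqref{eq:value}. They use Assumption~\ref{ass:lip} through the next remark and through the estimate, valid for some $L>0$,
\begin{equation}\label{eq:Qlip}
|Q(x,u,p)-Q(x',u,p)|\le L(1+\|p\|)\|x-x'\|\qquad(x,x'\in\cX).
\end{equation}

\begin{remark}\label{rem:continue}
Fix $\bar x\in\cX$ and, for each $u\in\cU$, some $B_u\in\cG(\bar x)$. The point $\Pi(x,B_u)$ of $\cG(x)$ nearest to $B_u$ is continuous in $x$ and lies within $C\|x-\bar x\|$ of $B_u$. If a controller has a margin, any play can therefore be extended to a complete play with $B(t)=\Pi(x(t),B_{u(t)})$. Indeed, Peano's theorem applies on each sampling interval, and the margin keeps the state in the interior of $\cX$.
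\end{remark}

\begin{remark}
As in~\cite{KTO}, the uncertainty may vary freely within $\cG(x)$. A bound on the worst-case cost is thus valid for every $K$-Lipschitz matrix field that fits the data, but it may be conservative for that smaller class. Definition~\eqref{eq:value} also excludes controllers that need to touch the constraints.
\end{remark}

\section{Infinite dimensional linear programs}\label{sec:lp}

\subsection{A linear form of the Isaacs inequality}

Fix an even integer $k\ge2$, called the \emph{level}, and put
\[
r=k^{-1},\qquad \nu=k^{-3},\qquad\lambda=k^4,\qquad\theta(x)=(1-rh(x))^k .
\]
Then $\lambda\nu=k$, and $e^{-h-r}\le\theta\le e^{-h}$ on $\cX$ by~\eqref{eq:normal}. If $\rho=e^{-\lambda\phi}$, then $\nabla\rho=-\lambda\rho\nabla\phi$ and $\Delta\rho=\lambda\rho(\lambda\|\nabla\phi\|^2-\Delta\phi)$. Hence, for every $p\in\R^n$,
\begin{equation}\label{eq:identity}
k\rho\|p\|^2+2\nu\,p^\top\nabla\rho+\frac{\partial_t\rho+\nu\Delta\rho}{\lambda}
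=\rho\Big(k\|p-\nabla\phi\|^2-\partial_t\phi-\nu\Delta\phi\Big).
\end{equation}
The left-hand side is linear in $\rho$. The right-hand side is a steep paraboloid in $p$ with vertex at $\nabla\phi$. Requiring it to lie above $\rho H(x,p)$ for all $p$ is almost the same as requiring this at $p=\nabla\phi$, because $H$ is Lipschitz in $p$. To express the minimum over $u$ in $H$, we distribute the paraboloid over the inputs.

This leads to the following LP in the unknowns $\rho\in\R[t,y]$, $a,c\in\R[t,y,u]$ and $b\in\R[t,y,u]^n$. We write $\Xi\triangleq[0,T]\times\Gamma\times\cU$.
\begin{subequations}\label{eq:LP}
\begin{align}
\sup\quad&\rho(0,x_0)\\
\text{s.t.}\quad&\textstyle\int a\,du=\rho,\quad\int b\,du=2\nu\nabla\rho,\quad\lambda\int c\,du=\partial_t\rho+\nu\Delta\rho,\hspace{-4cm}\label{eq:marg}\\
&S\triangleq k\,a\|p\|^2+b^\top p+c-a\,(\ell+p^\top F)\ge0&&\forall(t,x,B,u)\in\Xi,\ z\in\bB,\ p\in\R^n,\label{eq:S}\\
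&\rho(t,x+rz)\le1&&\forall(t,x)\in[0,T]\times\cX,\ z\in\bB,\label{eq:one}\\
&\rho(T,x+rz)\le\theta(x)^\lambda&&\forall x\in\cX,\ z\in\bB,\label{eq:term}\\
&\rho(t,x+rz)\le e^{-\lambda}&&\forall(t,x)\in\cZ,\ z\in\bB.\label{eq:wall}
\end{align}
\end{subequations}
The equalities~\eqref{eq:marg} are identities between polynomials. In~\eqref{eq:S}, the unknowns $a,b,c$ are evaluated at $(t,x+rz,u)$, while $F$ and $\ell$ are evaluated at $(x,u,B)$. Letting $\|p\|\to\infty$ shows that $a\ge0$, and hence $\rho\ge0$, at these points. To a feasible point we attach
\begin{equation}\label{eq:gamma}
\phi\triangleq-\lambda^{-1}\log\rho,\qquad\gamma(\rho)\triangleq\phi(0,x_0)+(2nT+1)\,r,
\end{equation}
with $\phi=+\infty$ where $\rho=0$.

\begin{proposition}\label{prop:isaacs}
Let $(\rho,a,b,c)$ be feasible in~\eqref{eq:LP}. If $t\in[0,T]$, $x\in\cX$, $\|y-x\|\le r$ and $\rho(t,y)>0$, then $a(t,y,\cdot)/\rho(t,y)$ is a probability density on $\cU$ and, at $(t,y)$,
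\begin{equation}\label{eq:viscous}
\partial_t\phi+\nu\Delta\phi+\int Q(x,u,\nabla\phi)\,\frac{a}{\rho}\,du\le0 .
\end{equation}
\end{proposition}
\begin{proof}
The first claim follows from $a\ge0$ and~\eqref{eq:marg}. Take $p=\nabla\phi(t,y)$ in~\eqref{eq:S}. Maximizing over $B$ gives $a\,Q(x,u,p)\le ka\|p\|^2+b^\top p+c$ for every $u\in\cU$. Integrate in $u$. By~\eqref{eq:marg} and~\eqref{eq:identity}, the right-hand side becomes $-\rho(\partial_t\phi+\nu\Delta\phi)$.
\end{proof}

\subsection{From controllers to supersolutions}

We next show that every controller with margin $3\sqrt r$ gives rise to a smooth solution of a viscous Isaacs inequality. To account for the shift $rz$ in~\eqref{eq:LP}, put $L_1=2Le^{4LT}$ and define, for all $y\in\R^n$,
\[
\tilde Q(y,u,p)\triangleq\max_{x\in\cX}\big(Q(x,u,p)-L_1k\|y-x\|^2\big),\qquad\tilde H(y,p)\triangleq\min_{u\in\cU}\tilde Q(y,u,p).
\]
Both functions are at most $C(1+\|p\|)$. They are $C$-Lipschitz in $p$, and $Ck$-Lipschitz in $y$ on any fixed bounded set. In this subsection, the constants depend neither on $k$ nor on the controller.

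\begin{lemma}\label{lem:psi}
Let a controller have margin $3\sqrt r$ and worst-case cost $\bar J$. There is a $Ck$-Lipschitz function $\psi:[0,T]\times\R^n\to[0,3]$ such that $\psi(t,\cdot)-Ck\|\cdot\|^2$ is concave for each $t$, and
\begin{equation}\label{eq:psi}
\partial_t\psi+\tilde H(y,\nabla\psi)\le Cr\qquad\text{almost everywhere.}
\end{equation}
Moreover $\psi(0,x_0)\le\bar J$ and, for $x\in\cX$ and $\|y-x\|\le r$,
\[
\psi(T,y)\ge h(x)-Cr,\qquad\psi(t,y)\ge2\ \text{ if }(t,x)\in\cZ .
\]
\end{lemma}
\begin{proof}
Let $\omega(t)=ke^{4L(T-t)}$, and take the following infimum over complete plays:
\begin{equation}\label{eq:psi0}
\psi_0(t,y)\triangleq\inf\Big[\bar J-\int_0^t\ell\,ds+\omega(t)\|y-x(t)\|^2\Big],\qquad
\psi\triangleq\min\{\psi_0,\ 2+(T-t)\max\ell\}.
\end{equation}
The brackets are nonnegative by~\eqref{eq:normal}. They are uniformly $Ck$-Lipschitz on bounded sets, and they become affine in $y$ once $\omega(t)\|y\|^2$ is subtracted. At distance at least $2$ from $\cX$, the function $\psi$ equals the second term of the minimum. This gives the range, the Lipschitz bound and the concavity.

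Clearly $\psi_0(0,x_0)=\bar J$. If $(t,x)\in\cZ$ and $\|y-x\|\le r$, the margin gives $\psi_0(t,y)\ge k(3\sqrt r-r)^2\ge4$. At time $T$, with $s=\|y-x(T)\|$, each bracket is at least
\[
h(x(T))+ks^2\ge h(x)-C(s+r)+ks^2\ge h(x)-Cr .
\]

It remains to prove~\eqref{eq:psi}. The second term of the minimum satisfies it, since $\tilde H(y,0)\le\max\ell$. Almost everywhere, the derivative of $\psi$ is that of one of the two terms. It is therefore enough to consider a point $(t,y)$ with $0<t<T$ at which $\psi_0$ is differentiable.

Take a minimizing sequence of plays $x^j$ in~\eqref{eq:psi0} such that $x^j(t)$ converges to some $\bar x\in\cX$. For all $y'$,
\[
\psi_0(t,y')\le\psi_0(t,y)+\omega(t)\big(\|y'-\bar x\|^2-\|y-\bar x\|^2\big).
\]
Thus $p\triangleq\nabla\psi_0(t,y)=2\omega(t)(y-\bar x)$. For each $u$, choose $B_u\in\cG(\bar x)$ attaining $Q(\bar x,u,p)$. Keep the play $x^j$ on $[0,t]$, and continue it as in Remark~\ref{rem:continue}. On $[t,t+\tau]$, the time derivative of its bracket is
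\[
-\ell-2\omega\,(y-x^j)^\top F+\dot\omega\|y-x^j\|^2\le-H(\bar x,p)+\dot\omega(t)\|y-\bar x\|^2+O\big(\tau+\|x^j(t)-\bar x\|\big).
\]
Integrate over $[t,t+\tau]$, let $j\to\infty$, divide by $\tau$ and let $\tau\to0$. Writing now $s=\|y-\bar x\|$, we obtain an input $\bar u$ such that
\[
\partial_t\psi_0+Q(\bar x,\bar u,p)\le-4L\omega s^2 .
\]
Let $x\in\cX$ be arbitrary and $s'=\|y-x\|$. We use~\eqref{eq:Qlip}, the equality $\|p\|=2\omega s$, and the inequality $\sigma\le\omega\sigma^2+r/4$ for $\sigma=s,s'$. They give
\[
Q(x,\bar u,p)-Q(\bar x,\bar u,p)\le L(1+2\omega s)(s+s')\le4L\omega s^2+2L\omega s'^2+Lr/2 .
\]
Since $2L\omega\le L_1k$, it follows that $\partial_t\psi_0+\tilde Q(y,\bar u,p)\le Lr/2$.
\end{proof}

Ordinary mollification does not preserve~\eqref{eq:psi}, because $\tilde H$ is not convex in $p$. We mollify $e^{-\lambda\psi}$ instead. Fix $R_0\ge1$ such that $\Xi\times\bB\times\bS$ lies in the ball of radius $R_0$ around the origin, and put
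\[
\cC=[-2R_0,2R_0]^{1+n},\qquad D=[0,T]\times(\cX+\bB)\subset\cC,\qquad A=L_1+\tfrac12\max_{\Gamma\times\cU}\|F\|^2 .
\]
We use two classical properties of tensor Bernstein polynomials on a fixed box. With degree $j$ in each variable, they approximate a Lipschitz function $v$ uniformly within $C\,\mathrm{Lip}(v)j^{-1/2}$. They approximate a $C^3$ function $v$ in the $C^2$ norm within $C\|v\|_{C^3}j^{-1/2}$.

\begin{lemma}\label{lem:w}
Under the hypothesis of Lemma~\ref{lem:psi}, and for $k\ge C$, there is $w\in\R[t,y]$ of degree at most $k^C$ such that $1/C\le w\le C$ on $\cC$ and $\phi=-\log w$ satisfies
\begin{equation}\label{eq:strict}
\partial_t\phi+\nu\Delta\phi+\tilde H(y,\nabla\phi)\le-(A+2)\,r\qquad\text{on }D .
\end{equation}
Moreover $\phi(0,x_0)\le\bar J+Cr$ and, for $t\in[0,T]$, $x\in\cX$ and $\|y-x\|\le r$,
\begin{equation}\label{eq:bdry}
\phi(t,y)\ge r,\qquad\phi(T,y)\ge h(x)+2r,\qquad\phi(t,y)\ge2\ \text{ if }(t,x)\in\cZ .
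\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma=k^{-5}$. Extend $\psi$ continuously to the time intervals $[-\sigma,0]$ and $[T,T+\sigma]$ with $\partial_t\psi=-Ck$, where $C$ is large enough for~\eqref{eq:psi} to persist. Beyond these intervals, keep $\psi$ constant in time. The extension is bounded and $Ck$-Lipschitz, and it has the same concavity property.

Let $\eta$ be a standard nonnegative mollifier on $\R^{1+n}$ of radius $\sigma$, and set
\[
\phi_0\triangleq-\lambda^{-1}\log\big(\eta*e^{-\lambda\psi}\big).
\]
Then $|\phi_0-\psi|\le Ck\sigma$. On a ball of radius $\sigma$, the function $\lambda\psi$ varies by at most $C\lambda k\sigma=C$. A derivative of order $j\le3$ of $\eta*e^{-\lambda\psi}$ is thus bounded by $C\sigma^{-j}\,\eta*e^{-\lambda\psi}$, so that $\|\phi_0\|_{C^3}\le k^C$.

Fix $(t,y)\in D$. Let $\E$ denote the expectation for the probability density proportional to $\eta((t,y)-\cdot)\,e^{-\lambda\psi}$. Then $\partial_t\phi_0=\E[\partial_t\psi]$ and $\nabla\phi_0=\E[\nabla\psi]$. By concavity, $\Delta\psi\le Ck$ in the sense of distributions, and this can be tested against nonnegative Lipschitz functions with compact support. Hence
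\[
\Delta e^{-\lambda\psi}\ge\lambda e^{-\lambda\psi}\big(\lambda\|\nabla\psi\|^2-Ck\big)
\]
in the sense of distributions. Convolving with $\eta$ gives
\[
\Delta\phi_0\le Ck-\lambda\,\E\big[\|\nabla\psi\|^2\big]+\lambda\|\nabla\phi_0\|^2=Ck-\lambda v^2,\qquad v\triangleq\E\big[\|\nabla\psi-\nabla\phi_0\|^2\big]^{1/2}.
\]
Taking the expectation of~\eqref{eq:psi} and using the Lipschitz bounds on $\tilde H$ gives $\partial_t\phi_0+\tilde H(y,\nabla\phi_0)\le Cr+Ck\sigma+Cv$. Since $\lambda\nu=k$, we conclude that
\[
\partial_t\phi_0+\nu\Delta\phi_0+\tilde H(y,\nabla\phi_0)\le Cr+Cv-kv^2\le Cr .
\]

For a large constant $C'$, the function $\phi_1=\phi_0+C'r(1+T-t)$ therefore satisfies~\eqref{eq:strict} and~\eqref{eq:bdry} with $r$ to spare. It is bounded by a constant on $\cC$, and $\phi_1(0,x_0)\le\bar J+Cr$. Take for $w$ a Bernstein polynomial of $e^{-\phi_1}$ on $\cC$. Any prescribed $C^2$ accuracy $k^{-j}$ is reached at a degree polynomial in $k$. A large fixed $j$ preserves all the inequalities.
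\end{proof}

\section{SoS hierarchy framework}\label{sec:sos}

The polynomial $S$ is quadratic in $p$. Replacing it by the quadratic form $p_0^2\,S(p/p_0)$, with $(p_0,p)\in\bS$, turns~\eqref{eq:S} into an equivalent inequality on $\Xi\times\bB\times\bS$. We also split~\eqref{eq:wall} according to the components of $g_\cX$ and $g_T$, and discard empty pieces. Every inequality in~\eqref{eq:LP} now has the form $P\ge0$ on a compact set $\{\xi\mid g(\xi)\ge0\}$ that does not depend on $k$. We include the redundant polynomial $R_0^2-\|\xi\|^2$ in each list $g$.

The SoS strengthening of degree $d$ restricts the unknowns to degree $d$, and asks each $P$ to lie in
\[
\cQ_d(g)\triangleq\Big\{s_0+\sum_is_ig_i\ \Big|\ s_i\text{ sums of squares},\ \deg s_0\le d,\ \deg(s_ig_i)\le d\Big\}.
\]
This is an SDP. Let $\gamma_{k,d}$ be the infimum of $\gamma(\rho)$ over its feasible points. By~\eqref{eq:gamma}, it is an explicit function of the optimal value of the SDP.

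We use the effective Positivstellensatz of Baldi and Mourrain~\cite{BM}, in the following form, which results from rescaling the variables and the $g_i$. For each list $g$ as above, there is a constant $C_g$ such that a nonconstant polynomial $P$ with minimum $P_{\min}>0$ on $\{g\ge0\}$ belongs to $\cQ_d(g)$ whenever
\begin{equation}\label{eq:BM}
d\ge C_g\Big(\deg P\cdot\max_{\|\xi\|_\infty\le R_0}|P(\xi)|\,/\,P_{\min}\Big)^{C_g}.
\end{equation}
A direct application to~\eqref{eq:LP} would give an exponential degree, since $\rho$ varies by a factor exponential in $\lambda$. We avoid this by confining that variation to square factors.

\begin{theorem}\label{thm:complete}
Under Assumptions~\ref{ass:poly} and~\ref{ass:lip}, there is a constant $C\ge1$ such that, for every even $k\ge C$ and every $d\ge k^C$,
\[
\gamma_{k,d}\le V(3/\sqrt k)+C/k .
\]
\end{theorem}
\begin{proof}
We may assume that $V(3\sqrt r)$ is finite. Choose a controller with margin $3\sqrt r$ and worst-case cost $\bar J\le V(3\sqrt r)+r$. Let $w$ and $\phi$ be given by Lemma~\ref{lem:w}. By Markov's inequality for polynomials, their derivatives up to order three are bounded by $k^C$ on $\cC$.

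\emph{Step 1: a polynomial density on the inputs.} The function
\[
R(t,y,u)\triangleq\partial_t\phi+\nu\Delta\phi+\tilde Q(y,u,\nabla\phi)+(A+1)\,r
\]
is bounded by $k^C$ and is $k^C$-Lipschitz on $\cC\times\cU$. By~\eqref{eq:strict}, for each $(t,y)\in D$ it is at most $-r$ at some $\bar u\in\cU$. It is then at most $-r/2$ on the subset $\bar u+k^{-C}(\cU-\bar u)$ of $\cU$. Consequently $\int\max(-R,0)\,du\ge k^{-C}$, and
\[
q_0\triangleq\frac{\max(-R,0)}{\int\max(-R,0)\,du}
\]
is bounded by $k^C$ and is $k^C$-Lipschitz on $D\times\cU$. It satisfies $q_0\ge0$, $\int q_0\,du=1$ and $q_0R\le0$.

Extend $q_0$ to $\cC\times[-R_0,R_0]^m$ with the same Lipschitz constant, and approximate it there within $\epsilon\le1/3$ by a Bernstein polynomial $q_1$. The polynomial
\[
q\triangleq\frac{q_1+1-\int q_1\,du+3\epsilon}{1+3\epsilon}
\]
satisfies $\int q\,du=1$ identically. On $D\times\cU$, we have $q\ge\epsilon/2$ and $|q-q_0|\le\epsilon(5+3q_0)$. Choose for $\epsilon$ a sufficiently high fixed power of $1/k$. Then the degree of $q$ and its size on the box are at most $k^C$, and
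\begin{equation}\label{eq:q}
q\ge k^{-C},\qquad qR\le r/2\qquad\text{on }D\times\cU .
\end{equation}

\emph{Step 2: a feasible point.} Define
\[
\rho=w^\lambda,\qquad a=q\rho,\qquad b=2\nu q\nabla\rho,\qquad c=q\,\frac{\partial_t\rho+\nu\Delta\rho}{\lambda}+r\rho\,(1-q).
\]
These polynomials have degree at most $k^C$ and satisfy~\eqref{eq:marg}. At a point of~\eqref{eq:S}, with $y=x+rz$, identity~\eqref{eq:identity} gives
\[
S/\rho=q\Big(k\|p-\nabla\phi\|^2-\partial_t\phi-\nu\Delta\phi-\ell-p^\top F\Big)+r(1-q).
\]
By Young's inequality and the definitions of $\tilde Q$ and $A$,
\[
\ell+p^\top F\le Q(x,u,\nabla\phi)+\tfrac k2\|p-\nabla\phi\|^2+\tfrac r2\|F\|^2\le\tilde Q(y,u,\nabla\phi)+Ar+\tfrac k2\|p-\nabla\phi\|^2 .
\]
With~\eqref{eq:q} and $\|\nabla\phi\|\le k^C$, this yields
\begin{equation}\label{eq:Slow}
S/\rho\ge\tfrac k2\,q\,\|p-\nabla\phi\|^2+r-qR\ge k^{-C}(1+\|p\|^2).
\end{equation}

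\emph{Step 3: SoS certificates.} Each of $a,b,c$ is divisible by $w^{\lambda-2}$, which is a square because $\lambda$ is even. Write $S=w^{\lambda-2}\hat S$. By~\eqref{eq:Slow}, the homogenization of $\hat S=w^2S/\rho$ is at least $k^{-C}$ on $\Xi\times\bB\times\bS$. It is a fixed polynomial expression in $k,r,p_0,p,q,F,\ell$, in $w$ and in the derivatives of $w$ up to order two. Its degree and its size on the cube in~\eqref{eq:BM} are therefore at most $k^C$, so it has a certificate of degree at most $k^C$. Multiplying by the square $w^{\lambda-2}$ certifies~\eqref{eq:S}.

Constraints~\eqref{eq:one}--\eqref{eq:wall} read $\chi^\lambda-w^\lambda\ge0$, with $\chi=1$, $\chi=\theta(x)$ and $\chi=e^{-1}$ respectively. We factor
\[
\chi^\lambda-w^\lambda=(\chi^2-w^2)\sum_{i=0}^{\lambda/2-1}\big(\chi^iw^{\lambda/2-1-i}\big)^2 .
\]
By~\eqref{eq:bdry} and $\theta\ge e^{-h-r}$, the first factor is at least $r/C$ on the relevant set. Its degree is at most $k^C$. It is bounded by a constant on the cube, since $|\theta|\le e^{|h|}$ everywhere. So~\eqref{eq:BM} applies again, and the second factor is a sum of squares.

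The point $(\rho,a,b,c)$ is thus feasible at degree $k^C$, and $\gamma(\rho)=\phi(0,x_0)+(2nT+1)r\le V(3\sqrt r)+Cr$.
\end{proof}

\section{Extracting a control law}\label{sec:extract}

\subsection{From a feasible point}

Inequality~\eqref{eq:viscous} says little about the deterministic system where $\Delta\phi$ is very negative. The controller avoids such points by evaluating the certificate at a slightly shifted state. Given a feasible point of~\eqref{eq:LP}, put
\[
W(t,x,z)\triangleq\phi(t,x+rz)+\|z\|^2,\qquad z_{-1}\triangleq0 .
\]
At each sampling time $t_j$, the controller performs two operations.
\begin{enumerate}[1.]
\item It picks a local minimizer $z_j$ of $W(t_j,x(t_j),\cdot)$ on $\bB$ whose value is at most the value at $z_{j-1}$. A global minimizer always qualifies. It sets $y_j=x(t_j)+rz_j$.
\item It applies an input $u^j\in\cU$ such that, with $\phi$ and its derivatives evaluated at $(t_j,y_j)$,
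\begin{equation}\label{eq:choice}
\partial_t\phi+\nu\Delta\phi+Q(x(t_j),u^j,\nabla\phi)\le0 .
\end{equation}
\end{enumerate}
By Proposition~\ref{prop:isaacs}, any minimizer of $Q(x(t_j),\cdot,\nabla\phi)$ satisfies~\eqref{eq:choice}. If $F$ is affine in $u$ and $\ell$ is convex in $u$, then $Q$ is convex in $u$. Jensen's inequality then shows that one may take $u^j=\kappa(t_j,y_j)$, with the explicit rational function
\begin{equation}\label{eq:kappa}
\kappa(t,y)\triangleq\frac{\int u\,a(t,y,u)\,du}{\rho(t,y)} .
\end{equation}
This is the counterpart of the conditional mean used in~\cite{KTO}.

\begin{theorem}\label{thm:sound}
Under Assumptions~\ref{ass:poly} and~\ref{ass:lip}, let $(\rho,a,b,c)$ be feasible in~\eqref{eq:LP} with $\gamma(\rho)<1$. For every sufficiently small sampling period, the controller above is well defined along all plays, has a positive margin, and has worst-case cost at most $\gamma(\rho)$.
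\end{theorem}
\begin{proof}
Write $\gamma=\gamma(\rho)$. We show by induction on $j$ that, along any play and for $t$ in the $j$th closed sampling interval,
\begin{equation}\label{eq:invariant}
W(t,x(t),z_j)+\int_0^t\ell\,ds\le\phi(0,x_0)+(2n+1/T)\,r\,t\le\gamma .
\end{equation}
The update of $z$ does not increase $W$, so~\eqref{eq:invariant} holds at $t=t_j$. We have $\phi\ge0$ by~\eqref{eq:one}, and $\ell\ge0$. Hence $\|z_j\|<1$ and $\rho(t_j,y_j)\ge e^{-\lambda}$. In particular, the second operation is well defined.

As $z_j$ is an interior local minimizer, $r^2\Delta\phi(t_j,y_j)+2n\ge0$. Since $\nu=r^3$, inequality~\eqref{eq:choice} implies that
\begin{equation}\label{eq:rate}
\partial_t\phi(t,x+rz_j)+Q\big(x,u^j,\nabla\phi(t,x+rz_j)\big)
\end{equation}
is at most $2nr$ at $(t,x)=(t_j,x(t_j))$. This expression is uniformly continuous in all its arguments on the compact set where $\rho(t,x+rz_j)\ge e^{-\lambda}/2$, and velocities are bounded. For a small enough sampling period, independent of $j$ and of the play, the play stays in that set and~\eqref{eq:rate} stays below $(2n+1/T)r$ throughout the interval. Since~\eqref{eq:rate} bounds $\frac{d}{dt}W(t,x(t),z_j)+\ell$ from above, \eqref{eq:invariant} follows.

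Along every play, \eqref{eq:invariant} gives $\rho(t,x(t)+rz_j)\ge e^{-\lambda\gamma}$. If $(t,x')\in\cZ$, then $\rho(t,x'+rz_j)\le e^{-\lambda}<e^{-\lambda\gamma}$ by~\eqref{eq:wall}. As $\rho$ is Lipschitz on bounded sets, the controller has a positive margin. Finally, \eqref{eq:term} and $\theta\le e^{-h}$ give $W(T,x,z)\ge h(x)$. So~\eqref{eq:invariant} at $t=T$ gives $J\le\gamma$.
\end{proof}

\subsection{Convergence to the robust value}

Let $\gamma_d$ be the minimum of $\gamma_{k,d}$ over the even levels $k\le d$. It is obtained from finitely many SDPs, without knowledge of the constant in Theorem~\ref{thm:complete}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:poly} and~\ref{ass:lip}, with the normalization~\eqref{eq:normal}, the following hold.
\begin{enumerate}[i.]
\item A controller with a positive margin exists if and only if $\gamma_d<1$ for some $d$.
\item In that case, $\gamma_d\searrow\overline V$ as $d\to\infty$. For large $d$, take a feasible point with $\gamma(\rho)\le\gamma_d+1/d$ and extract a controller as in Theorem~\ref{thm:sound}. The worst-case costs of these controllers converge to $\overline V$.
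\item If moreover $V(\delta)-\overline V=O(\delta^\alpha)$ as $\delta\to0$ for some $\alpha>0$, then $\gamma_d-\overline V=O(d^{-\beta})$ for some $\beta>0$. This applies in particular when no trajectory of~\eqref{eq:sys} can approach $\cZ$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\gamma_d<1$, Theorem~\ref{thm:sound} provides a controller with a positive margin. Conversely, suppose that such a controller exists, so that $\overline V\le1/2$. Every feasible point satisfies $\gamma(\rho)\ge\overline V$: this is Theorem~\ref{thm:sound} if $\gamma(\rho)<1$, and it is trivial otherwise. The feasible sets grow with $d$, so $\gamma_d$ is nonincreasing. For large $d$, let $k$ be the largest even integer with $k^C\le d$. Theorem~\ref{thm:complete} gives
\[
0\le\gamma_d-\overline V\le V(3/\sqrt k)-\overline V+C/k .
\]
The right-hand side tends to zero by~\eqref{eq:value}, and it does so at an algebraic rate under the hypothesis of (iii). In particular $\gamma_d+1/d<1$ for large $d$. The worst-case cost of the extracted controller then lies in $[\overline V,\gamma_d+1/d]$.
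\end{proof}

\section{Application to the data-driven problem}\label{sec:app}

\subsection{Bounds on the true cost}

Let $V^\star$ be the optimal cost of the true plant $\dot x=f(x)+G(x)u$. The hierarchy of~\cite{KTO} bounds $V^\star$ from below. Ours bounds it from above, together with the cost of a known controller. Put $\epsilon'=\max_\Gamma\|B-G(x)\|$. By~\cite[Lemma~1]{KTO}, this number tends to zero when the samples fill $\cX$ with uniformly exciting inputs.

\begin{proposition}\label{prop:true}
Consider the data-driven case, under Assumption~\ref{ass:poly} and the hypotheses of Lemma~\ref{lem:data}. On the true plant, the controller of Theorem~\ref{thm:sound} meets the constraints and its cost lies in $[V^\star,\gamma(\rho)]$. If the true problem has an optimal trajectory that avoids $\cZ$, then, for $\epsilon'$ small enough,
\[
V^\star\le\lim_{d\to\infty}\gamma_d\le V^\star+C\epsilon',
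\]
where $C$ does not depend on the dataset.
\end{proposition}
\begin{proof}
The true closed loop is the play with $B(t)=G(x(t))$. This proves the first claim and the inequality $V^\star\le\overline V$. Let $u^\star$ be an optimal input whose trajectory avoids $\cZ$. Apply in open loop a piecewise constant input $u$ with values in $\cU$. By Gr\"onwall's inequality, every play stays within $C(\epsilon'+\|u-u^\star\|_{L^1})$ of the optimal trajectory, and its cost differs from $V^\star$ by at most a quantity of the same form. When $\epsilon'$ and $\|u-u^\star\|_{L^1}$ are small, this controller has a positive margin. Letting $u\to u^\star$ in $L^1$ gives $\overline V\le V^\star+C\epsilon'$, and Theorem~\ref{thm:main} concludes.
\end{proof}

\subsection{Comparison with Lipschitz feedback}

The shift $z_j$ allows the input to depend discontinuously on the state. The next example shows that this is needed. Any method that returns a polynomial state feedback fails on it, even if its nonconvex program is solved globally.

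\begin{proposition}\label{prop:example}
There is a data-driven instance with $n=2$ and $m=N=1$, satisfying the hypotheses of Lemma~\ref{lem:data}, with the following properties. For $d$ large enough, $\gamma_d<1$. Yet every Lipschitz feedback $[0,T]\times\cX\to\cU$ violates the terminal constraint for some $K$-Lipschitz input matrix that fits the data.
\end{proposition}
\begin{proof}
Write $x=(x^{(1)},x^{(2)})$ and let $M$ be large. Take $T=1$, $x_0=0$, $\ell=h=0$, $\cU=[1,3]$ and
\[
f=(M,-2)^\top,\quad G=(0,1)^\top,\quad\cX=[-M,2M]\times[-M,M],\quad g_T(x)=(x^{(2)})^2-64^{-2},
\]
with $\cX$ described by its four affine inequalities. The only sample is taken at $x_1=(M,0)$ with $u_1=1$, and $K=4/M$. Then $\cG(x)$ is the disc with center $G$ and radius $\mu(x)=K\|x-x_1\|\le9$. Every trajectory satisfies $\|\dot x-(M,0)^\top\|\le28$. It therefore stays away from the boundary of $\cX$, and $\mu(x(t))=4(1-t)+O(1/M)$.

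Apply $u=2$ until $t=7/8$. If $x^{(2)}\ge0$ at that time, switch to $u=3$, and otherwise switch to $u=1$. In the two cases we obtain, respectively,
\[
x^{(2)}(1)\ge\int_{7/8}^1(1-3\mu)\,dt=\frac1{32}+O(1/M),\qquad x^{(2)}(1)\le\int_{7/8}^1(\mu-1)\,dt=-\frac3{32}+O(1/M).
\]
For large $M$, this controller has a positive margin. Theorem~\ref{thm:main} gives $\gamma_d<1$ for large $d$.

Now fix a Lipschitz feedback. For $\vartheta\in[-1,1]$, the matrix field $G_\vartheta(x)=(0,1+\vartheta\mu(x))^\top$ is $K$-Lipschitz and fits the sample. It gives $\dot x^{(2)}=u-2+\vartheta\mu u$. Since $|u-2|\le1$, $u\ge1$ and $\int_0^1\mu\,dt=2+O(1/M)$, the value $x^{(2)}(1)$ is positive for $\vartheta=1$ and negative for $\vartheta=-1$. It depends continuously on $\vartheta$, so it vanishes for some $\vartheta$. For that plant, $x(1)\notin\cX_T$.
\end{proof}

\section{Conclusion}

This paper treats worst-case control of polynomial systems on compact semi-algebraic sets, with polytopic inputs and a constant or convex Lipschitz uncertainty set. A small viscosity and an exponential change of unknown replace the Isaacs inequality by linear constraints. The resulting SDPs find a robust controller whenever a sampled-data controller with a positive margin exists, and their bounds converge to the best worst-case cost of such controllers. In the data-driven problem, this supplies the upper bound and the closed-loop guarantee that complement the best-case bound of~\cite{KTO}.

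The result does not yet give a practical algorithm. The unknown $\rho$ varies by a factor exponential in $k^4$, the exponent in the degree bound is not explicit, and the number of variables grows with the dimension of the uncertainty. We claim no advantage in running time over grid schemes. Natural next steps are to precondition $\rho$ with an approximate value function, to determine the sharp rate, and to treat infinite horizons.

\begin{thebibliography}{99}\small
\bibitem{KTO} O.~Khattabi, M.~Tacchi-B\'enard, and S.~Olaru, ``Convex computation of cost bounds for data-driven nonlinear optimal control,'' arXiv:2611.32747, 2026.
\bibitem{Vinter} R.~Vinter, ``Convex duality and nonlinear optimal control,'' \emph{SIAM J. Control Optim.}, vol.~31, 1993.
\bibitem{LHPT} J.~B. Lasserre, D.~Henrion, C.~Prieur, and E.~Tr\'elat, ``Nonlinear optimal control via occupation measures and LMI-relaxations,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.
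\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{ES} L.~C. Evans and P.~E. Souganidis, ``Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations,'' \emph{Indiana Univ. Math. J.}, vol.~33, 1984.
\bibitem{BCD} M.~Bardi and I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.
\bibitem{Souganidis} P.~E. Souganidis, ``Approximation schemes for viscosity solutions of Hamilton-Jacobi equations,'' \emph{J. Differential Equations}, vol.~59, 1985.
\bibitem{MBT} I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Automat. Control}, vol.~50, 2005.
\bibitem{Strong} C.~A. Strong, A.~Surya, N.~Cho, J.~J. Choi, and C.~J. Tomlin, ``Data-driven Hamiltonian for neural optimal control,'' arXiv:2610.36378, 2026.
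\bibitem{LL} R.~Laraki and J.~B. Lasserre, ``Semidefinite programming for min-max problems and games,'' \emph{Math. Program.}, vol.~131, 2012.
\bibitem{MT} A.~Majumdar and R.~Tedrake, ``Funnel libraries for real-time robust feedback motion planning,'' \emph{Int. J. Robotics Research}, vol.~36, 2017.
\bibitem{YAPS} H.~Yin, M.~Arcak, A.~Packard, and P.~Seiler, ``Backward reachability for polynomial systems on a finite horizon,'' \emph{IEEE Trans. Automat. Control}, vol.~66, 2021.
\bibitem{Rantzer} A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems Control Lett.}, vol.~42, 2001.
\bibitem{PPR} S.~Prajna, P.~A. Parrilo, and A.~Rantzer, ``Nonlinear control synthesis by convex optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~49, 2004.
\bibitem{KHJ} M.~Korda, D.~Henrion, and C.~N. Jones, ``Controller design and value function approximation for nonlinear dynamical systems,'' \emph{Automatica}, vol.~67, 2016.
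\bibitem{DS} T.~Dai and M.~Sznaier, ``A semi-algebraic optimization approach to data-driven control of continuous-time nonlinear systems,'' \emph{IEEE Control Systems Lett.}, vol.~5, 2021.
\bibitem{James} M.~R. James, ``Asymptotic analysis of nonlinear stochastic risk-sensitive control and differential games,'' \emph{Math. Control Signals Systems}, vol.~5, 1992.
\bibitem{FM} W.~H. Fleming and W.~M. McEneaney, ``Risk-sensitive control on an infinite time horizon,'' \emph{SIAM J. Control Optim.}, vol.~33, 1995.
\bibitem{Kappen} H.~J. Kappen, ``Linear theory for control of nonlinear stochastic systems,'' \emph{Phys. Rev. Lett.}, vol.~95, 2005.
\bibitem{HB} M.~B. Horowitz and J.~W. Burdick, ``Semidefinite relaxations for stochastic optimal control policies,'' in \emph{Proc. American Control Conference}, 2014.
\bibitem{Schewe} S.~Schewe, ``From parity and payoff games to linear programming,'' in \emph{Proc. Mathematical Foundations of Computer Science}, 2009.
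\bibitem{GP} J.~Grand-Cl\'ement and M.~Petrik, ``On the convex formulations of robust Markov decision processes,'' arXiv:2209.10187, 2022.
\bibitem{CLSS} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.
\bibitem{BM} L.~Baldi and B.~Mourrain, ``On the effective Putinar's Positivstellensatz and moment approximation,'' \emph{Math. Program.}, vol.~200, 2023.
\end{thebibliography}

\end{document}
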